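# Monadic Datalog and the Maximality of MSO among Closed Wrapping Languages

Claude

*Autonomous unpublished manuscript*

Monadic second-order logic (MSO) has been proposed as the yardstick for languages that extract information from document trees. We prove that closure conditions make this choice the only one possible. Call a class of queries *closed* if its members can be applied to the output of monadic datalog wrappers and can be reused, with nodes as parameters, as built-in predicates of monadic datalog programs. MSO is the only closed class for which containment of such programs is decidable, and the only one whose queries have bounded VC dimension. Our main result concerns evaluation and uses no complexity-theoretic assumption. A closed class that also permits forming all pairs of items of a list either is MSO, so that all its queries take linear time, or contains for every $c$ a query that cannot be evaluated in time $O(n^c)$. Without pairs, this dichotomy follows from an almost-everywhere form of the exponential time hypothesis, and proving it outright would separate P from PSPACE. Under the same hypothesis we obtain a converse of Courcelle's theorem: first-order logic with a quantifier for a graph property can be evaluated in linear time on every class of bounded treewidth only if the property is definable in counting MSO on every such class.

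## 1. INTRODUCTION

A Web wrapper takes the parse tree of a document, relabels some of its nodes, and discards the others. Gottlob and Koch [2004] showed that monadic datalog defines exactly the wrappers definable in MSO, and they recommended MSO as the measure of how expressive a wrapping language should be. Their results show that MSO is a good choice, but leave open whether there is a better one. They observe themselves that the distance tolerances of the Elog language lead beyond MSO. Many tests outside MSO, such as comparing the lengths of two lists, take only linear time, and one might hope to add some of them at no cost.

There are three properties of MSO over trees that an extension should keep:

(i) each query can be evaluated in time linear in the document;

(ii) containment of programs is decidable; and

(iii) each query with parameters has bounded VC dimension, so the number of example nodes needed to learn the parameters does not grow with the document.

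We show that each of these properties alone characterizes MSO, provided that the language lets its queries be reused.

Reuse is expressed by closure conditions. A query may be run on the output of an ordinary monadic datalog wrapper. A query about a document with some marked nodes may serve as a built-in relation on those nodes in a monadic datalog program. Classes with these two properties are called *closed*. A closed class is *product-closed* if a query may also be run after a list has been replaced by the list of all pairs of its items. These operations preserve both MSO-definability and polynomial time. We assume neither negation nor set quantification.

Characterizations of a logic by maximality go back to [Lindström 1969]. The closest predecessor of our work is the theorem of [Zetzsche et al. 2017] that a class of word languages closed under rational transductions and Boolean operations contains the arithmetical hierarchy as soon as it contains a non-regular language. We take from it the idea of using Myhill–Nerode classes as names. Related undecidability theorems are known for extensions of MSO by cardinality relations [Bès 2013] and by $\omega$-languages [Bojańczyk et al. 2020]. These results use negation together with quantification over words or sets, and they do not address efficient evaluation. Known converses of Courcelle's theorem fix the logic and vary the class of graphs [Seese 1991; Kreutzer and Tazari 2010], whereas we vary the logic. Maximality with respect to a different property, the Feferman–Vaught theorem, is discussed in [Labai and Makowsky 2015].

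We obtain the following results.

—Every closed class other than MSO can test arbitrarily many identifiers for equality. For infinitely many $n$, there are $n$ such identifiers of polylogarithmic size (Theorem 4.1). This holds however weak the added test is. It may distinguish very few small trees, and it may agree with a regular language over arbitrarily long ranges of sizes.

—Every product-closed class other than MSO expresses all polynomial-time properties of words annotated with identifiers. Consequently, no single polynomial bounds the evaluation time of its queries (Theorems 5.1 and 5.2). For classes that are merely closed, we prove this lower bound under an almost-everywhere form of the exponential time hypothesis (Theorem 5.3).

—Every closed class other than MSO violates (ii) and (iii). For a non-regular language of words, a single unary condition on a subsequence of a node's ancestors already makes containment undecidable (Theorem 6.1).

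—First-order logic with a quantifier for a graph property $Q$ has decidable satisfiability for every bound on the treewidth iff $Q$ is definable in counting MSO for every such bound. Under the hypothesis above, this is also equivalent to linear-time evaluation (Theorem 7.1).

We know of no earlier characterization of MSO by its evaluation time.

Section 2 fixes notation. Section 3 introduces closed classes and states the main theorem. Identifiers are constructed in Section 4 and used in Section 5 to prove that theorem. Sections 6 and 7 treat unary conditions and graphs, and Section 8 lists what remains open.

## 2. PRELIMINARIES

Trees are finite, ordered and unranked, with labels from a finite alphabet. They are represented over the signature

$$\tau_{ur}=\langle \text{root},\ \text{leaf},\ (\text{label}_a)_a,\ \text{firstchild},\ \text{nextsibling},\ \text{lastsibling}\rangle .$$

A tree language is *regular* if it is MSO-definable, and REG denotes the class of regular tree languages. A datalog program is *monadic* if its intensional predicates are unary. It *accepts* a tree if it derives the predicate "accept" at the root. By containment of programs we mean inclusion of the accepted languages.

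PROPOSITION 2.1 [GOTTLOB AND KOCH 2004].

*(1) Over $\tau_{ur}$, monadic datalog and MSO define the same unary queries and the same tree languages, with effective translations.*

*(2) A monadic datalog program $\mathcal P$ over $\tau_{ur}$ can be evaluated on a tree with $n$ nodes in time $O(|\mathcal P|\cdot n)$.*

*(3) Over any signature, monadic datalog translates effectively into MSO.*

A *forest* is a finite sequence of trees. It is either the empty forest $\varepsilon$ or has a unique form $a(f)\,g$, with a label $a$ and forests $f,g$. We may thus regard forests as terms over the constant $\varepsilon$ and one binary symbol per label. A tree language is regular iff, as a set of terms, it is recognized by a finite bottom-up automaton.

A *context* $C$ is a term with exactly one occurrence of an additional constant $\square$, and $C[f]$ is the result of substituting $f$ for it. *Height* always refers to terms, and constants have height 0. A forest of height $h$ has fewer than $2^h$ nodes.

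A *wrapper* $W$ is a monadic datalog program over $\tau_{ur}$ together with a table that says, for each set of predicates derived at a node, whether the node is kept and what its new label is. The output $W(t)$ is the forest of kept nodes, with the ancestor relation and document order of $t$. By Proposition 2.1, we may describe wrappers in MSO. We write $W^{-1}(K)$ for the set of trees $t$ such that $W(t)$ is a tree in $K$.

Time is measured on a random access machine with words of logarithmic length. A class of languages has *bounded exponent* if there is one $c$ such that each of its members is decidable in time $O(n^c)$. The algorithm and the hidden constant may depend on the member in any way.

Some results use the exponential time hypothesis [Impagliazzo and Paturi 2001] in the following stronger form, which we call *almost-everywhere ETH*. There is an $\epsilon>0$ such that each algorithm decides all 3-CNF formulae in $v$ variables within $2^{\epsilon v}$ steps for only finitely many $v$. Formulae have no repeated clauses.

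## 3. CLOSED CLASSES OF QUERIES

### 3.1 The Closure Conditions

We identify a query language with the class $\mathcal L$ of tree languages it defines, over all finite alphabets. A $k$-ary *query* $R$ assigns to each tree $t$ over an alphabet $\Sigma$ a set $R(t)$ of $k$-tuples of nodes. Let $t\langle v_1,\dots,v_k\rangle$ be the tree over $\Sigma\times\{0,1\}^k$ in which the $i$-th bit marks $v_i$. We say that $R$ *belongs to* $\mathcal L$ if, for some $K\in\mathcal L$,

$$\bar v\in R(t)\iff t\langle\bar v\rangle\in K .$$

The queries belonging to REG are exactly the MSO queries.

We reserve two labels, "list" and "pair". The tree $\mathrm{prod}(t)$ is obtained from $t$ as follows. At each topmost node labeled "list", the sequence of child subtrees $s_1\cdots s_n$ is replaced by the $n^2$ trees $\text{pair}(s_i\,s_j)$, in lexicographic order of $(i,j)$.

DEFINITION 3.1. A class $\mathcal L$ is *closed* if it satisfies (C1) and (C2), and *product-closed* if it also satisfies (C3).

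(C1) $\mathcal L$ contains the language accepted by any monadic datalog program whose extensional predicates come from $\tau_{ur}$ or are queries belonging to $\mathcal L$. The latter are called *built-ins*.

(C2) If $K\in\mathcal L$ and $W$ is a wrapper, then $W^{-1}(K)\in\mathcal L$.

(C3) If $K\in\mathcal L$ and the alphabet of $K$ includes the two reserved labels, then $\mathrm{prod}^{-1}(K)\in\mathcal L$. □

EXAMPLE 3.2. Let $L$ consist of the trees in which the children of the root spell $a^nb^n$ for some $n\geq 1$. Suppose that two inner nodes $x,y$ are marked, with $x$ to the left of $y$. A wrapper can keep the root, relabel the children of $x$ by $a$ and those of $y$ by $b$, and delete everything else. In a closed class containing $L$, programs may therefore test whether $x$ and $y$ have equally many children. □

PROPOSITION 3.3. *REG is product-closed.*

PROOF. (C1) follows from Proposition 2.1 (3) by substituting the definitions of the built-ins. (C2) holds because a wrapper is an MSO interpretation.

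Condition (C3) is a variant of a known fact about polyregular functions [Bojańczyk 2018]. Let $\eta(f)$ be the MSO type of a forest $f$, at a quantifier rank sufficient for $K$. The types form a finite monoid under concatenation, and $\eta(a(f))$ is determined by $a$ and $\eta(f)$.

Consider a topmost list node whose child subtrees $s_i$ have types $q_1,\dots,q_n$. The type of $\text{pair}(s_i\,s_j)$ is a fixed function $g(q_i,q_j)$. The new sequence of children has type

$$\rho(q_1)\cdots\rho(q_n),\qquad\text{where }\rho(q)=g(q,q_1)\cdots g(q,q_n).$$

There are finitely many candidates for $\rho$. For each, a finite automaton reading $q_1\cdots q_n$ can check the candidate and compute the product. Hence the new type at each topmost list node is MSO-definable in $t$, and so is the type of $\mathrm{prod}(t)$. □

A *positive formula* over $\mathcal L$ is built from MSO queries and queries belonging to $\mathcal L$ using $\wedge$, $\vee$, and the quantifiers $\exists,\forall$ over nodes.

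LEMMA 3.4. *If $\mathcal L$ is closed, every query defined by a positive formula over $\mathcal L$ belongs to $\mathcal L$. In particular, $\mathrm{REG}\subseteq\mathcal L$.*

PROOF. MSO queries belong to $\mathcal L$ by (C1) and Proposition 2.1. Variables can be renamed, identified or added using (C2), with wrappers that only rearrange the marking bits.

A query $R(\bar x,y)$ of $\mathcal L$ gives a unary built-in $U(y)$ on trees in which $\bar x$ is marked. Existential quantification is then expressed by the rule $\text{accept}(x)\leftarrow\text{root}(x),U(y)$, and universal quantification by

$$\begin{aligned}
\text{accept}(x)&\leftarrow U(x),\ \text{leaf}(x).\\
\text{accept}(x)&\leftarrow U(x),\ \text{firstchild}(x,y),\ \text{rest}(y).\\
\text{rest}(x)&\leftarrow \text{accept}(x),\ \text{lastsibling}(x).\\
\text{rest}(x)&\leftarrow \text{accept}(x),\ \text{nextsibling}(x,y),\ \text{rest}(y).
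\end{aligned}$$

For conjunction and disjunction, add a dummy variable to both queries and combine the resulting unary built-ins by one or two rules. □

### 3.2 The Main Theorem

A query $R(x,\bar y)$ has *bounded VC dimension* if there is a bound, independent of the tree $t$, on the size of the node sets shattered by the sets $\{v\mid (v,\bar w)\in R(t)\}$ as $\bar w$ varies.

THEOREM 3.5. *For a closed class $\mathcal L$, the following are equivalent.*

*(a) $\mathcal L=\mathrm{REG}$.*

*(b) For each finite set of queries belonging to $\mathcal L$, containment of monadic datalog programs with these built-ins is decidable.*

*(c) Each query belonging to $\mathcal L$ has bounded VC dimension.*

*If $\mathcal L$ is product-closed, or if almost-everywhere ETH holds, these are also equivalent to each of the following.*

*(d) Each language in $\mathcal L$ is decidable in linear time.*

*(e) $\mathcal L$ has bounded exponent.*

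The proof occupies the next two sections.

## 4. IDENTIFIERS FROM A NON-REGULAR LANGUAGE

Let $\mathcal L$ be a closed class containing a non-regular language $L$ over an alphabet $\Gamma$. By (C2), we may assume that none of the auxiliary labels used below is in $\Gamma$. Put

$$\Delta=\{\text{probe},\ \text{test}_1,\ \text{test}_2,\ \text{digit},\ \text{part}_1,\ \text{part}_2,\ \text{set}\}.$$

For each $n\ge2$ we will construct, over $\Gamma\cup\Delta$, a context $H_n$, the *header*, and trees $\mathrm{id}_n(0),\dots,\mathrm{id}_n(n-1)$, the *identifiers*. An *$n$-body* is obtained from a tree with labels outside $\Gamma\cup\Delta$ by attaching any number of copies of these identifiers as subtrees.

THEOREM 4.1. *Headers and identifiers can be chosen with the following properties.*

*(1) For each finite alphabet $\Sigma\supseteq\Gamma\cup\Delta$, there are binary queries $\mathrm{eq}$ and $\mathrm{ne}$ belonging to $\mathcal L$, independent of $n$, such that the following holds. Let $b$ be an $n$-body over $\Sigma$, and let $y,y'$ be the roots of copies of $\mathrm{id}_n(i),\mathrm{id}_n(j)$ in the tree $H_n[b]$. Then $\mathrm{eq}(y,y')$ holds iff $i=j$, and $\mathrm{ne}(y,y')$ holds iff $i\ne j$.*

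*(2) There is an infinite set $N$ of powers of two such that, for $n\in N$, the header and each identifier have $O(\log^5n)$ nodes. If $L$ is decidable in polynomial time, one algorithm computes all of them from $n\in N$ in time $O(n^2)$.*

We first bound the size of forests that witness the non-regularity of $L$. We then use these forests as digits.

### 4.1 Small Witnesses

In this subsection $L$ may be a set of terms over any finite ranked alphabet. Let $T_h$ and $K_h$ be the sets of terms and contexts of height at most $h$. A context $C$ *separates* $s$ and $s'$ if exactly one of $C[s]$, $C[s']$ is in $L$. Write $s\sim_h s'$ if no context in $K_h$ separates them, and let $r(h)$ be the number of classes of $\sim_h$ on $T_h$. The function $r$ is nondecreasing.

The next lemma is a counterpart for terms of the bound of Karp [1967] on approximating non-regular word languages by automata.

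LEMMA 4.2. *If no finite bottom-up automaton recognizes $L$, then $r(4^m)\ge m$ for infinitely many $m$.*

PROOF. Suppose that $r(4^m)<m$ for all $m\ge m_0$, and let $h_0=4^{m_0}$. For $h\ge h_0$, taking $m=\lceil\log_4h\rceil$ gives

$$r(h)\le m-1<\log_4h<\sqrt h.\tag{$*$}$$

There is an $h\ge h_0$ with $r(2h)=r(h)$. Otherwise $r(2^jh_0)\ge j$ for all $j$, contradicting $(*)$. Fix such an $h$, let $p=r(h)$, and choose representatives $s_1,\dots,s_p\in T_h$ of the classes of $\sim_h$. They are also inequivalent under $\sim_{2h}$. Since $r(2h)=p$, each $s\in T_{2h}$ is $\sim_{2h}$-equivalent to exactly one of them, say $\mathrm{rep}(s)$.

Define a deterministic automaton $\mathcal A$ with states $s_1,\dots,s_p$. On a symbol $a$ and states $s_{i_1},\dots,s_{i_k}$ it moves to $\mathrm{rep}(a(s_{i_1},\dots,s_{i_k}))$. This is defined because $h+1\le 2h$. A state is accepting if it belongs to $L$.

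The automaton agrees with $L$ on $T_h$. Indeed, view its run on $t\in T_h$ as successively replacing subterms by their representatives. Each intermediate term is $t$ with some disjoint subterms replaced by members of $T_h$, so it has height at most $2h$. Each replacement therefore takes place in a context from $K_{2h}$ and preserves membership in $L$.

By assumption, $\mathcal A$ errs on some term. Let $t$ be one with the fewest symbols, and let $g>h$ be its height. On a longest path of $t$, some $q>g/p$ positions receive the same state. Number them from the top, and write $t=C_i[t_i]$ for the decomposition at the $i$-th position.

For $i<j$, the term $C_i[t_j]$ is smaller than $t$ and receives the same verdict from $\mathcal A$. That verdict is right for $C_i[t_j]$ and wrong for $C_i[t_i]$. Hence $C_i$ separates $t_i$ and $t_j$. All these terms and contexts have height at most $g$, so

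$$r(g)\ge q>g/p>g/\sqrt h>\sqrt g,$$

contradicting $(*)$. □

### 4.2 Digits and Identifiers

Call $m$ *good* if $r(4^m)\ge m$. Define $e_0(m)=m$ and $e_{k+1}(m)=2^{e_k(m)}$.

PROOF OF THEOREM 4.1. Given $n$, let $m\geq 1$ be least with $e_4(m)\ge n$.

(1) *Digits.* Since $r$ is unbounded, there are forests $f_0,\dots,f_{m-1}$ and a set $\mathcal C$ of at most $m^2$ contexts that separates each two of them. If $m$ is good, take the lexicographically first representatives of $m$ classes in $T_{4^m}$ and, for each pair, the first separating context in $K_{4^m}$.

The sets $S_i=\{C\in\mathcal C\mid C[f_i]\in L\}$ are distinct. Number the forests so that $|S_0|\le\dots\le|S_{m-1}|$. Then $S_i\subseteq S_j$ implies $i\le j$, and therefore

$$S_i\subseteq S_j\ \text{ and }\ S_{m-1-i}\subseteq S_{m-1-j}\iff i=j.\tag{$**$}$$

This equivalence lets us do without negation. The $j$-th digit is the tree

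$$\mathrm{code}_0(j)=\text{digit}\big(\text{part}_1(f_j)\ \text{part}_2(f_{m-1-j})\big).$$

(2) *The header.* To *stack* contexts means to substitute each into the hole of the preceding one. The $i$-th probe is the stack of $\text{probe}(\square)$, the contexts $\text{test}_1(C)$ for $C\in S_i$, and the contexts $\text{test}_2(C)$ for $C\in S_{m-1-i}$. The header $H_n$ is the stack of the probes $0,\dots,m-1$.

(3) *Comparing digits.* The *block* of a node $z$ consists of the nodes with labels in $\Gamma$ whose nearest ancestor with a label outside $\Gamma$ is $z$. Let $T(z,u)$ hold if deleting everything except the blocks of $z$ and $u$ leaves a tree in $L$. By (C2), $T$ belongs to $\mathcal L$.

In $H_n[b]$, let $z$ be the root of $\text{test}_e(C)$ in the header, and let $u$ be the root of $\text{part}_e(f)$ in a digit. The block of $z$ consists of the nodes of $C$. The block of $u$ consists of those of $f$, and it lies inside the tree that fills the hole of $C$. The deletion thus leaves exactly $C[f]$, and $T(z,u)$ holds iff $C[f]\in L$.

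Let the MSO query $\mathrm{link}(x,y,z,u)$ say that, for some $e\in\{1,2\}$, the node $z$ is labeled $\text{test}_e$, its nearest ancestor labeled "probe" is $x$, and $u$ is a child of $y$ labeled $\text{part}_e$. Put

$$\mathrm{match}(x,y):=\text{label}_{\text{probe}}(x)\wedge\forall z\forall u\,\big(\neg\mathrm{link}(x,y,z,u)\vee T(z,u)\big).$$

If $y$ is the root of a copy of the $j$-th digit, then by $(**)$ this holds exactly when $x$ is the root of the $j$-th probe. Equality and inequality of digits are therefore defined by

$$\begin{aligned}
\mathrm{eq}_0(y,y')&:=\exists x\,\big(\mathrm{match}(x,y)\wedge\mathrm{match}(x,y')\big),\\
\mathrm{ne}_0(y,y')&:=\exists x\exists x'\,\big(x\ne x'\wedge\mathrm{match}(x,y)\wedge\mathrm{match}(x',y')\big).
\end{aligned}$$

(4) *Identifiers.* We enlarge the supply of names by nesting, in the manner of [Frick and Grohe 2004]. For $i<e_{k+1}(m)$, let $j_1<\dots<j_s$ be the positions of the ones in the binary expansion of $i$. They are below $e_k(m)$, and we set

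$$\mathrm{code}_{k+1}(i)=\text{set}\big(\mathrm{code}_k(j_1)\cdots\mathrm{code}_k(j_s)\big).$$

Let $\mathrm{eq}_{k+1}(y,y')$ say that every child of either node is $\mathrm{eq}_k$ to some child of the other. Let $\mathrm{ne}_{k+1}(y,y')$ say that some child of one node is $\mathrm{ne}_k$ to every child of the other. By induction, these formulae compare codes correctly. They are positive, so Lemma 3.4 applies. Taking $\mathrm{id}_n=\mathrm{code}_4$, $\mathrm{eq}=\mathrm{eq}_4$ and $\mathrm{ne}=\mathrm{ne}_4$ proves the first assertion.

(5) *Sizes.* Let $N=\{e_4(m)\mid m\ge3\text{ is good}\}$, which is infinite by Lemma 4.2. Let $n=e_4(m)\in N$ and $\beta=2^{4^m}$. Since $2m+1\le2^m$, we have $\beta^2\le e_3(m)=\log_2n$.

A digit has $O(\beta)$ nodes and the header has $O(m^3\beta)$. Each set node has at most $\log_2n$ children, so an identifier has $O(\beta\log^4n)$ nodes.

There are $2^{O(\beta)}=n^{o(1)}$ terms and contexts of height at most $4^m$. If $L$ is decidable in polynomial time, we can test $C[f]\in L$ for all of them and make the choices of step (1) in time $n^{o(1)}$. Writing out the header and the $n$ identifiers then takes time $O(n^2)$. □

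## 5. THE MAXIMALITY OF MSO

By Lemma 3.4, a closed class different from REG contains a non-regular language $L$. Whenever we consider such a class, we fix $L$ and the objects given by Theorem 4.1.

### 5.1 Evaluation Complexity

Let $w=w_0\cdots w_{n-1}$ be a binary word with $n\ge2$. Its $i$-th *item* is a tree $s_i$ whose root label records $w_i$ and whether $i$ is the first or last position. The first child subtree of $s_i$ is $\mathrm{id}_n(i)$. If $i<n-1$, there is a second one, $\mathrm{id}_n(i+1)$. Put

$$\mathrm{doc}(w)=H_n[\text{list}(s_0\cdots s_{n-1})].$$

THEOREM 5.1. *Let $\mathcal L\ne\mathrm{REG}$ be product-closed. For each set $A$ of binary words decidable in polynomial time, there is a $K_A\in\mathcal L$ such that $w\in A\iff\mathrm{doc}(w)\in K_A$ for all $w$ of length at least two.*

PROOF. Represent $w$ by its set of positions, with the relations succ, first, last, $\text{bit}_0$ and $\text{bit}_1$. On these structures, datalog expresses every polynomial-time property [Papadimitriou 1985; Abiteboul et al. 1995]. Let $\mathcal P$ be a program whose predicate "goal" is nonempty iff $w\in A$. By repeating arguments, we may assume that all its intensional predicates have the same arity $k=2^j$.

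In $\mathrm{prod}^j(\mathrm{doc}(w))$, the list node has exactly one child for each $k$-tuple of positions. We call it the *record* of the tuple. It consists of $j$ levels of pair nodes above copies of the $k$ items. The whole tree still has the form $H_n[b]$ for an $n$-body $b$, so eq is correct on it.

Define the following queries, in which $u$ and $u'$ are required to be roots of items.

—$\mathrm{comp}_i(x,u)$ says that $x$ is a record whose $i$-th item has the same first identifier as $u$.

—$\mathrm{succ}(u,u')$ says that the second identifier of $u$ equals the first identifier of $u'$.

—The queries first, last, $\text{bit}_0$ and $\text{bit}_1$ read the label of $u$.

All of them belong to $\mathcal L$ by Lemma 3.4.

In each rule of $\mathcal P$, replace every intensional atom $p(u_1,\dots,u_k)$, including the head, by $p(x)$ with a fresh variable $x$. For each such replacement, add

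$$\mathrm{comp}_1(x,u_1),\ \dots,\ \mathrm{comp}_k(x,u_k)$$

to the body. The resulting program is monadic. Its built-ins depend on an item only through the position it represents. By induction on the stages of the fixpoint computation, it derives $p(x)$ iff $x$ is the record of a tuple for which $\mathcal P$ derives $p$.

Add the rule $\text{accept}(y)\leftarrow\text{root}(y),\text{goal}(x)$. The accepted language is in $\mathcal L$ by (C1), and $j$ applications of (C3) yield $K_A$. □

THEOREM 5.2. *No product-closed class other than REG has bounded exponent.*

PROOF. Suppose that all languages of such a class are decidable in time $O(n^c)$, with $c\geq 1$. This includes $L$, so $\mathrm{doc}(w)$ can be computed in time $O(n^2)$ whenever $n=|w|\in N$. By Theorem 5.1, every $A\in\mathrm P$ can be decided in time $O(n^{2c})$ on inputs with length in $N$.

Turing machines simulate random access machines with a fixed polynomial overhead. Hence there is a $d$, independent of $A$, such that some Turing machine decides $A$ within $n^d$ steps on all inputs whose length $n$ is a sufficiently large member of $N$.

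We have no control over the gaps in $N$, but the diagonalization of [Hartmanis and Stearns 1965] works at every length. Fix a prefix-free encoding $\langle M\rangle$ of Turing machines and let

$$A=\{w=\langle M\rangle0^i\mid M\text{ does not accept }w\text{ within }|w|^d\text{ steps}\}.$$

This set is in P. Let $M$ be the machine just obtained for it, and pad $\langle M\rangle$ with zeros to a word $w$ of sufficiently large length in $N$. Then $M$ accepts $w$ within $|w|^d$ steps iff $w\in A$, contradicting the definition of $A$. □

THEOREM 5.3. *If almost-everywhere ETH holds, no closed class other than REG has bounded exponent.*

PROOF. Suppose that such a class has exponent $c\geq 1$. We split the variables of a formula into groups, as in [Pătraşcu and Williams 2010]. Fix $k$, let $n=2^\ell\in N$, and consider a 3-CNF formula in $v=k\ell$ variables. It has at most $(2v)^3$ clauses. For large $\ell$ this is at most $n$, so each clause can be given its own identifier.

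Divide the variables into $k$ groups of size $\ell$. Build a body whose root has two kinds of children. For each clause there is a node labeled "clause" with the identifier of the clause below it. For each group $g$ and each of its $n$ assignments, there is a node labeled $g$ with the identifiers of all clauses satisfied by that assignment below it.

The formula is satisfiable iff there are nodes $x_1,\dots,x_k$, labeled $1,\dots,k$, such that every child of a clause node is eq to a child of some $x_g$. This is a positive sentence, so it defines a language of the class.

The document has at most $(kn+1)(2v)^3$ identifiers and can be built in time $O(n^2)$. Satisfiability is therefore decided in time $O(n^{2c})=O(2^{2cv/k})$ for infinitely many $v$. Choosing $k>2c/\epsilon$ contradicts the hypothesis. □

REMARK 5.4. An unconditional proof of the conclusion of Theorem 5.3 would show that P ≠ PSPACE. The tree languages decidable in linear space form a closed class, since a monadic program stores a constant number of bits per node and can recompute its built-ins when needed. All these languages reduce in linear time to the acceptance problem for Turing machines with a space bound given in unary, where the tree is written as a string of linear length. If P = PSPACE, this class has bounded exponent. □

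### 5.2 Containment and VC Dimension

THEOREM 5.5. *Each closed class other than REG contains three queries such that containment of monadic datalog programs with these built-ins is undecidable.*

PROOF. Call the children of nodes labeled "row" *cells*, and put

$$\begin{aligned}
E(x,y)&:=\mathrm{cell}(x)\wedge\mathrm{cell}(y)\wedge\mathrm{eq}(x,y),\\
\bar E(x,y)&:=\neg\mathrm{cell}(x)\vee\neg\mathrm{cell}(y)\vee\mathrm{ne}(x,y).
\end{aligned}$$

Let $\gamma$ be the sentence, first-order in $E$ and MSO queries, that makes the following assertions. There is exactly one node labeled "table". Its children are exactly the nodes labeled "row". There is at least one row, and each row has a cell. Between the cells of any row and those of the next, $E$ is an order-preserving bijection.

Push negations inward in $\gamma$ and replace $\neg E$ by $\bar E$, obtaining a positive sentence $\gamma^+$. Our built-ins are

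—the sentence $\gamma^+$,

—the sentence $\mathrm{clash}:=\exists x\exists y\,(E(x,y)\wedge\bar E(x,y))$, and

—the restriction "down" of $E$ to pairs $(x,y)$ with $y$ in the row following that of $x$.

The two sentences are given a dummy variable.

If an arbitrary tree satisfies $\gamma^+$ but not clash, then $\bar E$ implies $\neg E$ on it, so it satisfies $\gamma$. Its cells then form a rectangular grid under nextsibling and down. Conversely, let $b$ be a table with $n$ rows, each holding $\mathrm{id}_n(0),\dots,\mathrm{id}_n(n-1)$. On $H_n[b]$, the relation $\bar E$ is the complement of $E$. This tree satisfies $\gamma^+$ but not clash.

Given a deterministic Turing machine $M$ with a one-way infinite tape, let $\mathcal P_M$ compute its tableau on the empty input, with one intensional predicate per tableau symbol. The first row receives the initial configuration. Every other cell receives the symbol determined by the three cells above it, with missing cells treated as blank. If the head leaves the grid, no state appears in later rows. The program accepts if $\gamma^+$ holds and a halting state is derived.

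Thus $\mathcal P_M$ accepts a tree without a clash iff $M$ halts. It is contained in the program that tests for a clash iff $M$ does not halt. □

We can now assemble the main theorem.

PROOF OF THEOREM 3.5. Assume (a). Programs with a fixed finite set of MSO built-ins translate effectively into MSO, which is decidable over trees. This gives (b). Assertion (c) is the theorem of [Grohe and Turán 2004] that MSO queries have bounded VC dimension on trees. Assertion (d) follows from Proposition 2.1, and it implies (e).

Now assume that (a) fails. Then (b) fails by Theorem 5.5. Under either of the additional hypotheses, (e) and hence (d) fail by Theorem 5.2 or 5.3.

For (c), take a body containing one distinguished copy of each of the $n$ identifiers and, for each subset of them, a node with copies of that subset as its child subtrees. As $y$ varies, the query

$$R(x,y):=\exists z\,(\text{child}(y,z)\wedge\mathrm{eq}(x,z))$$

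shatters the roots of the distinguished copies. Since $n$ is arbitrary, (c) fails. □

COROLLARY 5.6. *A tree language $L$ is regular iff all languages in the least product-closed class containing $L$ are decidable in linear time.*

In particular, no product-closed class of bounded exponent includes the language $\text{Elog}^-_\Delta$ with distance tolerances, which defines a non-regular tree language [Gottlob and Koch 2004].

REMARK 5.7. The ability of wrappers to delete nodes is essential. Extend MSO by the predicates $D_j(x)$, $j\geq0$, which say that $j$ plus the depth of $x$ is a power of two. This proper extension can be evaluated in linear time. It satisfies (C1), and it satisfies (C2) for wrappers that keep all nodes. The proof of Proposition 3.3 also gives (C3), because prod increases the depth of each copied node by exactly one. □

## 6. UNARY CONDITIONS ON PATHS

The built-ins of Theorem 5.5 arise from $L$ by nested quantification. For languages of words, much less is needed. Identify a nonempty word with a tree consisting of one path, read downward. For $L\subseteq\Gamma^+$, an *$L$-test* is a unary query of the form $\{v\mid W(t\langle v\rangle)\in L\}$, where $W$ is a wrapper.

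In propositional dynamic logic, some non-regular path conditions cause undecidability [Harel et al. 1983] and others do not [Löding et al. 2007]. Here there are no exceptions, because a wrapper selects the letters to be tested.

THEOREM 6.1. *For every non-regular $L\subseteq\Gamma^+$ there is an $L$-test $U$ such that containment of monadic datalog programs over $\tau_{ur}\cup\{U\}$ is undecidable. The wrapper of $U$ keeps only nodes on the path from the root to the tested node.*

PROOF. We use the test to simulate an alternating register program, and such a program to simulate counters.

(1) *Registers.* There are seven registers, which hold words and are initially empty. Node labels are instructions: $\text{append}(i,a)$, $\text{clear}(i)$, $\text{copy}(i,j)$, which assigns register $j$ to register $i$, and three instructions without effect, "skip", "yes" and "no". Let $U(v)$ hold if, after executing the path from the root to $v$, register 1 holds a word of $L$.

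This is an $L$-test. The wrapper walks upward from $v$ with a current index $i$, initially 1. At $\text{append}(i,a)$ it keeps the node and labels it $a$. At $\text{copy}(i,j)$ it changes the index to $j$, and at $\text{clear}(i)$ it stops. All nodes not explicitly kept are deleted.

Call a tree *honest* if $U$ holds at all nodes labeled "yes" and at no node labeled "no". Consider a finite-state program that executes instructions and may branch existentially and universally. If the truth of "yes" and "no" is ignored, its finite accepting computation trees form an effectively given regular language. We say that the program *succeeds* if one of these trees is honest.

Let $\mathcal P_1$ accept the computation trees in which $U$ holds at all nodes labeled "yes". It can be constructed from Proposition 2.1 and the rules for $\forall$ in Lemma 3.4. Let $\mathcal P_2$ accept if $U$ holds at some node labeled "no". The register program succeeds iff $\mathcal P_1$ is not contained in $\mathcal P_2$.

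(2) *Counters.* Using register 1 as scratch space, a program can test any register for membership or non-membership in $L$. Group the other registers into three pairs. For a pair of words $p=(u,u')$, let $d(p)$ be the length of a shortest word $z$ such that exactly one of $uz,u'z$ is in $L$, or $\infty$ if there is none. Write $pa=(ua,u'a)$. Both $d(p)=0$ and $d(p)\ne0$ can be tested, and

$$d(p)\neq0\quad\Longrightarrow\quad d(p)=1+\min_{a\in\Gamma}d(pa).$$

The finite values of $d$ are unbounded. Otherwise finitely many suffixes would determine the Myhill–Nerode classes of $L$. By the recurrence, $d$ takes every natural number as a value.

We compare values by the stage comparison method [Moschovakis 1974]. The procedure $\mathrm{le}(p,q)$ chooses between two alternatives. It either checks $d(p)=0$ and accepts, or it checks $d(q)\ne0$, chooses $a$ existentially and $b$ universally, and continues with $\mathrm{le}(pa,qb)$.

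This procedure succeeds iff $d(p)$ is finite and $d(p)\le d(q)$. For soundness, use induction on the computation tree. In the second alternative, $d(pa)$ is finite and

$$d(p)\le1+d(pa)\le1+\min_bd(qb)=d(q).$$

For completeness, use induction on $d(p)$. If $0<d(p)\le d(q)$, choose $a$ with $d(pa)=d(p)-1$. Then $d(pa)\le d(qb)$ for all $b$.

It follows that $d(q)=d(p)+1<\infty$ iff $d(q)\ne0$, the call $\mathrm{le}(p,qb)$ succeeds for every $b$, and the call $\mathrm{le}(qa,p)$ succeeds for some $a$.

Represent two counters by the $d$-values of two pairs, initially guessed and checked to have value zero. To increment or decrement a counter, guess a new pair in the remaining two registers. Verify the relation between the old and new values in separate universal branches, while the main branch copies the new pair over the old one and continues. The resulting program succeeds iff the simulated two-counter machine halts. □

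## 7. GRAPHS OF BOUNDED TREEWIDTH

Let $Q$ be any isomorphism-invariant property of finite simple graphs. The logic $\mathrm{FO}(Q)$ extends first-order logic on vertex-colored graphs by formulae $Qz.\,\psi(z,\bar x)$. Such a formula holds if the subgraph induced by the vertices $z$ satisfying $\psi$ has property $Q$.

By CMSO we mean MSO with quantification over sets of vertices and edges and with modular counting. Let $\mathrm{TW}_k$ be the class of graphs of treewidth at most $k$. On this class, CMSO has decidable satisfiability and each sentence can be evaluated in linear time [Courcelle 1990; Bodlaender 1996].

THEOREM 7.1. *The following are equivalent.*

*(a) For each $k$, the property $Q$ is CMSO-definable on $\mathrm{TW}_k$.*

*(b) For each $k$, satisfiability of $\mathrm{FO}(Q)$ on $\mathrm{TW}_k$ is decidable.*

*If almost-everywhere ETH holds, they are also equivalent to each of the following.*

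*(c) For each $k$, each sentence of $\mathrm{FO}(Q)$ can be evaluated on $\mathrm{TW}_k$ in linear time.*

*(d) For each $k$ there is a $c$ such that each sentence of $\mathrm{FO}(Q)$ can be evaluated on $\mathrm{TW}_k$ in time $O(n^c)$.*

An *$\ell$-interface graph* is a graph with an injective partial map from the *names* $1,\dots,\ell$ to its vertices. The gluing $G\oplus H$ is the disjoint union with equally named vertices fused and duplicate edges removed. For a graph property $\Pi$, two $\ell$-interface graphs $G,G'$ are *$\Pi$-equivalent* if $G\oplus H\in\Pi\iff G'\oplus H\in\Pi$ for all $\ell$-interface graphs $H$. The property is *recognizable* if this equivalence has finite index for every $\ell$.

PROPOSITION 7.2 [COURCELLE 1990; BOJAŃCZYK AND PILIPCZUK 2016]. *Every CMSO-definable property is recognizable. Every recognizable property contained in some $\mathrm{TW}_k$ is CMSO-definable.*

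In particular, $\mathrm{TW}_k$ is recognizable, as it is defined by finitely many forbidden minors.

PROOF OF THEOREM 7.1. Assume (a). Since $\mathrm{TW}_k$ is closed under induced subgraphs, we can replace each occurrence of $Q$ by its relativized definition. This gives (b), (c) and (d).

Suppose now that $Q$ is not CMSO-definable on $\mathrm{TW}_k$. We proceed in four steps.

(1) *A non-regular set of terms.* By Proposition 7.2, for some $\ell$ there are infinitely many $\ell$-interface graphs that are pairwise inequivalent for $Q\cap\mathrm{TW}_k$. At most one of them has treewidth above $k$. Infinitely many of the others are $\mathrm{TW}_k$-equivalent. If $H$ distinguishes two of these, then both gluings, and $H$ itself, have treewidth at most $k$. The two gluings therefore differ on $Q$.

Let $p=k+\ell+1$. Consider terms built from $\oplus$, the operations that forget one of the names $1,\dots,p$, and constants for the $p$-interface graphs in which all vertices are named. By the standard correspondence with tree decompositions, their values have treewidth below $p$ and include all $\ell$-interface graphs of treewidth at most $k$.

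Let $L$ be the set of terms whose value has property $Q$. We have found infinitely many pairwise separated terms, so no finite automaton recognizes $L$. By Lemma 4.2, for infinitely many $m$ there are $m$ terms pairwise separated by contexts, all of height at most $4^m$.

(2) *A common interface.* Put $\alpha=2^{p^2}$. At least $m/(2^p\alpha)$ of these terms have the same set $I$ of names and the same edges among the named vertices. On them, a context acts on the underlying graph as gluing with a fixed graph $H$ with name set $I$. To obtain $H$, evaluate the context on the edgeless graph on $I$ and let only these vertices carry their original names.

Group the contexts by the set of edges on $I$ after gluing. There are at most $\alpha$ groups, so one group distinguishes at least $(m/(2^p\alpha))^{1/\alpha}$ of the terms. For large $m$, this is at least $\mu=\lceil\log_2m\rceil$. We obtain graphs $G_0,\dots,G_{\mu-1}$ and at most $\mu^2$ graphs $H$ that distinguish them. All the gluings $G_i\oplus H$ induce the same graph on $I$.

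(3) *Identifiers.* Start with that graph on $I$. To *attach* $G_i$ or $H$, add a fresh copy of its unnamed vertices, with their edges among themselves and to $I$. Also add a *handle* vertex adjacent to all vertices of this copy. Attach each $H$ once. For each occurrence of digit $i$, attach $G_i$ and let its handle represent the digit. Use colors to record the role of each vertex.

If $x$ and $y$ are handles of $H$ and $G_i$, then $I$ and the two copies induce $G_i\oplus H$. This vertex set is first-order definable from $x$ and $y$. Hence a formula $T(x,y)$ of $\mathrm{FO}(Q)$ expresses $G_i\oplus H\in Q$. Two digits $y,y'$ are equal iff $T(x,y)\leftrightarrow T(x,y')$ for all handles $x$ of graphs $H$.

Build codes above the digits as in Section 4.2, now with five levels of sets. Color the vertices of the codes by level, so that the child relation is definable. Since $e_5(\mu)\ge e_4(m)$, we get $n=e_4(m)$ identifiers of size $O(\log^6n)$, with equality definable in $\mathrm{FO}(Q)$.

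Any graph obtained by hanging these identifiers from a tree has treewidth at most $2p$. Indeed, after deleting $I$, each copy together with its handle has treewidth at most $p$ and meets the remaining forest in at most one vertex.

(4) *Lower bounds.* Represent a finite directed graph by one node for each of its vertices. Below this node, hang the identifier of the vertex and, in a different color, those of its successors. A fixed formula of $\mathrm{FO}(Q)$ recovers the edges. In any colored graph, the same formula defines some directed graph on the nodes of the appropriate color. Thus finite satisfiability of first-order logic on directed graphs reduces to satisfiability of $\mathrm{FO}(Q)$ on $\mathrm{TW}_{2p}$. By Trakhtenbrot's theorem, (b) fails.

Finally, suppose that (d) holds. Then $Q$ is decidable in polynomial time on $\mathrm{TW}_{2p}$, and so is $L$. Exhaustive search finds the graphs of step (2) in time $n^{o(1)}$, as in Theorem 4.1. The sentence in the proof of Theorem 5.3 is first-order in the labels, the child relation and equality of identifiers, and its bodies have bounded depth. That proof therefore applies and contradicts almost-everywhere ETH. So under this hypothesis (d) and (c) fail. □

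## 8. SUMMARY AND CONCLUSIONS

Among closed classes of queries on trees, MSO is determined by decidable containment and also by bounded VC dimension. Among product-closed classes, it is determined by linear-time evaluation, with no unproven assumption. There is no intermediate case in which all queries take, say, quadratic time. A designer who adds a non-regular feature to monadic datalog and wants to retain a uniform polynomial bound must therefore restrict how that feature can be reused.

The closure conditions are real assumptions, and our results do not exclude useful extensions that violate them. The time bounds without products, including those for graphs, depend on almost-everywhere ETH. We leave open whether the ordinary exponential time hypothesis suffices there. We also do not know whether Theorem 6.1 extends from word languages to all non-regular tree languages, with arbitrary wrappers in the unary tests.
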